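# Convex Reformulations of Quadratically Constrained 0-1 Programs that Keep the Semidefinite Bound Throughout the Search Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratically constrained 0-1 program can be rewritten as a convex one whose continuous relaxation attains the semidefinite programming (SDP) bound. The known guarantees of this kind concern the root of the branch-and-bound tree. We extend them to the whole tree. For integer data, and without any Slater condition, we construct in polynomial time a linear reformulation with the same binary variables and polynomially many continuous ones. Its bound, rounded up, is at least the SDP bound of the current subproblem at every node created by any pure branch-and-bound algorithm that branches on fractional variables. A second, randomised construction needs only a near-linear number of variables when the accuracy and the number of constraints are fixed. It attains the SDP bounds up to a tolerance in the objective and constraints, and preserves the optimum with high probability. We also show that additional variables cannot be avoided.

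**Keywords:** quadratic convex reformulation, semidefinite programming, branch-and-bound, extended formulations

## 1 Introduction

Semidefinite relaxations give strong bounds for 0-1 quadratic problems, but most integer programming software works with linear or convex quadratic relaxations. The *Quadratic Convex Reformulation* (QCR) method of Billionnet *et al.* [9] connects the two. It solves one SDP in advance and builds the resulting bound into an equivalent convex instance.

Galli and Letchford [13] extended the method to 0-1 *quadratically constrained quadratic programming* (0-1 QCQP). Their main theorem assumes that the quadratic constraints are equations and that the SDP satisfies the Slater condition. It then gives a convex reformulation whose continuous relaxation has the value of the SDP. Later work deals with inequalities and with some failures of the Slater condition [8, 14, 17, 24].

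These guarantees apply at the root node. Once a variable is fixed, the subproblem has its own SDP bound, which the reformulation need not attain. Storing a separate bound for each subproblem is no remedy, since the tree can have exponentially many nodes.

Here we show that one reformulation can serve the entire search. Our results are the following.

- For every 0-1 QCQP instance with integer data and every polynomial-time branching rule, one can compute in polynomial time a mixed 0-1 *linear* reformulation whose bound is at least the SDP bound at each node of the rule's tree. Inequalities are allowed, and no Slater condition is needed. At the price of an arbitrarily small loss, which rounding removes, every pure branch-and-bound algorithm that branches on fractional variables can be made to stay in this tree (Theorem 1).
- With convex quadratic constraints, an approximate version needs only $n(\log n)^{O(1)}$ additional variables, for fixed accuracy, failure probability and number of constraints. This construction is randomised, and preserves the optimum with high probability (Theorem 2).
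- Unlike the main theorem of [13], these results use additional variables, and they must. If the branching order is prescribed and the additional variables enter linearly, a polynomial-size reformulation with the guarantee of Theorem 1 can need $\Omega(n/\log n)$ of them. Moreover, the schemes of [7, 8, 9] can need exponentially many nodes on instances where ours needs three.

The results are theoretical. The formulations are large, and we make no claim about their practical speed.

Section 2 covers earlier work and the tools we use. Section 3 gives the exact reformulation and Section 4 the randomised one. Section 5 contains the negative results, and Section 6 concludes.

## 2 Literature Review

We fix notation in Subsection 2.1, discuss existing reformulations in Subsection 2.2, and state some known results in Subsection 2.3.

### 2.1 Relaxations and nodes

We write a 0-1 QCQP instance as

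$$\min\{f_0(x):\ f_j(x)\le 0\ (j=1,\dots,m),\ x\in\{0,1\}^n\},\tag{1}$$

where the $f_j$ are polynomials of degree at most two with integer coefficients. An equation is written as two inequalities. Any valid constraints that one wants in the SDP are included in (1).

A *node* $\nu$ fixes some variables to 0 or 1, and its *depth* is the number of fixed variables. Let $F_\nu$ be the corresponding face of $[0,1]^n$, and let $\mathrm{opt}(\nu)$ be the optimal value of (1) on $F_\nu$. Let $\bar f_j(x,X)$ be obtained from $f_j$ by replacing each $x_ix_k$ with $X_{ik}$. The standard SDP bound [21] at $\nu$ is

$$\mathrm{sdp}(\nu)=\min\left\{\bar f_0:\ \bar f_j\le0\ (j\ge1),\ x\in F_\nu,\ \mathrm{diag}(X)=x,\ Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0\right\}.\tag{2}$$

Infeasible problems have value $+\infty$. If $x_i$ is fixed, then row $i$ of $Y$ is $x_i$ times row 0. Hence (2) is the SDP bound of the subproblem obtained by substituting the fixed values. In particular, $\mathrm{sdp}(\nu)=\mathrm{opt}(\nu)$ at depth $n$.

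A *reformulation* of (1) is a program in the binary variables $x$ and additional continuous variables $w$, with linear or convex quadratic objective and constraints. A binary $x$ must extend to a feasible $(x,w)$ exactly when it is feasible in (1). Its *cost*, meaning the minimum of the objective over $w$, must then be $f_0(x)$. We write $\mathrm{rel}(\nu)$ for the optimal value when $x\in\{0,1\}^n$ is replaced by $x\in F_\nu$.

### 2.2 QCR and its variants

Hammer and Rubin [16] convexified a quadratic function by adding $M\sum_i(x_i^2-x_i)$ for large $M$. QCR [9] takes the perturbation from an optimal dual solution of the SDP.

Billionnet *et al.* [7, 8] add product variables $X_{ik}$, with $X_{ii}=x_i$ and

$$\max\{0,x_i+x_k-1\}\le X_{ik}\le\min\{x_i,x_k\}.\tag{3}$$

Their method, MIQCR, uses an objective of the form

$$\bar f_0(x,X)-S\bullet(X-xx^T),\qquad S\succeq0.\tag{4}$$

It attains the root bound of the SDP strengthened by (3), using $O(n^2)$ additional variables.

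Galli and Letchford [13, 14] need no additional variable for quadratic equations, and one for quadratic inequalities. Zheng *et al.* [24] attain the Lagrangian bound by means of a surrogate constraint. Recently, Hu and Xu [17] obtained exact reformulations from facially reduced relaxations, which covers the failure of the Slater condition caused by linear equations. Dong [12] and Nohra *et al.* [20] take a different route and generate convex quadratic cuts adaptively.

We know of no published polynomial-size reformulation of (1) that is guaranteed to attain the SDP bounds throughout the search.

### 2.3 Tools

We use the following four results.

**Circuits.** A polynomial-time algorithm, restricted to inputs of a given length, can be converted in polynomial time into a circuit of AND and NOT gates [2, Chapter 6]. Represent AND gates as in (3), and NOT gates by $w=1-v$. If the inputs are binary, these linear constraints force every gate to take its correct value. This idea is due to Valiant [23], and Avis *et al.* [4] use it to obtain linear programs for problems in $\mathcal P$.

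**The ellipsoid method.** Suppose a polyhedron has a known bound on its facet complexity and is given by a strong separation oracle. Then its emptiness can be decided in oracle-polynomial time [15, Theorem 6.4.1]. For 0-1 polytopes, the facet complexity is polynomial in the dimension.

**Grothendieck's inequality** (see [1]). For any real matrix $A$ and unit vectors $u_i,v_k$,
$$\sum_{i,k}A_{ik}\,u_i\cdot v_k\le1.8\max\{\xi^TA\xi':\ \xi,\xi'\text{ have entries }\pm1\}.$$

**Matrix multiplicative weights** [3]. A *density matrix* is a psd matrix of trace one. Let $M_1,\dots,M_T$ be symmetric, of order at most $N$ and spectral norm at most 1. Let $0<\gamma\le1$, and let $\rho_t$ be the density matrix proportional to $\exp(-\gamma\sum_{s<t}M_s)$. Then

$$\frac1T\sum_tM_t\bullet\rho_t\le\lambda_{\min}\Big(\frac1T\sum_tM_t\Big)+\gamma+\frac{\ln N}{\gamma T}.\tag{5}$$

## 3 A Reformulation for the Whole Tree

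We first compute a suitable bound at a single node. We then place the bounds of all nodes in one formulation.

### 3.1 Bounds without the Slater condition

No polynomial-time algorithm is known for solving general SDPs exactly. However, we only need a number between $\mathrm{sdp}(\nu)$ and $\mathrm{opt}(\nu)$. The 'round-or-cut' use of the ellipsoid method, as in Carr *et al.* [11], provides one.

**Proposition 1** *Given (1) and a node $\nu$, one can compute in polynomial time a value $b(\nu)\in\mathbb Z\cup\{+\infty\}$ with $\mathrm{sdp}(\nu)\le b(\nu)\le\mathrm{opt}(\nu)$.*

**Proof.** For an integer $t$, let $K_t$ be the set of feasible points of (2) with $\bar f_0\le t$. Let $I_t$ be the convex hull of the points $(x,xx^T)\in K_t$ with $x$ binary. This is a 0-1 polytope contained in $K_t$.

Run the emptiness algorithm on $I_t$. For each query point, check the linear constraints of $K_t$, and test $Y\succeq0$ by exact symmetric Gaussian elimination. If the point lies in $K_t$, stop. Otherwise we obtain a violated inequality of polynomial encoding length, which is either a linear constraint or of the form $v^TYv\ge0$. It is valid for $I_t$, so it is a correct oracle answer.

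If we stop early, or the algorithm finds $I_t$ non-empty, then $\mathrm{sdp}(\nu)\le t$. If it finds $I_t$ empty, then $\mathrm{opt}(\nu)>t$.

Let $\Delta$ be the sum of the absolute values of the coefficients of $f_0$, so that $|\bar f_0|\le\Delta$ in (2). Apply the test with $t=\Delta$. If it gives $\mathrm{opt}(\nu)>\Delta$, return $+\infty$. Otherwise start from $l=-\Delta-1$ and $u=\Delta$, and bisect while maintaining $\mathrm{opt}(\nu)>l$ and $\mathrm{sdp}(\nu)\le u$. When $u=l+1$, return $u$. Since $f_0$ is integer-valued, $u\le\mathrm{opt}(\nu)$. □

### 3.2 Reformulation

A *branching rule* $\pi$ is a deterministic polynomial-time algorithm which, given the instance and a node $\nu$ of depth less than $n$, returns the index $\pi(\nu)$ of a free variable. For example, it could perform strong branching with the bounds of Proposition 1. Applying $\pi$ repeatedly from the root gives a tree $\mathcal T(\pi)$ with $2^{n+1}-1$ nodes.

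For a non-leaf node $\nu$ of this tree, let $p_\nu\in F_\nu$ be the point with $x_{\pi(\nu)}=1/2$ and all other free variables zero.

**Theorem 1** *Fix a branching rule $\pi$. Given an instance (1) and a rational $\varepsilon\in[0,1)$, one can construct in polynomial time a reformulation with linear objective and constraints such that:*

*(a) $\mathrm{rel}(\nu)\ge\lceil\mathrm{sdp}(\nu)\rceil-\varepsilon$ at every node $\nu$ of $\mathcal T(\pi)$. In particular, the relaxation at $\nu$ is infeasible whenever the SDP is.*

*(b) If $\varepsilon>0$, then at every non-leaf node $\nu$ of $\mathcal T(\pi)$, every optimal solution of the relaxation has $x=p_\nu$.*

**Proof.** Let $\beta(\nu)$ be the maximum of $b$ over the path from the root to $\nu$. Since $\mathrm{opt}$ does not decrease along a path,
$$\lceil\mathrm{sdp}(\nu)\rceil\le\beta(\nu)\le\mathrm{opt}(\nu),$$
with equality at the leaves.

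A string $(y_1,\dots,y_j)$ of branching decisions determines a node $\nu_j$ of depth $j$. For $j=0,\dots,n$, construct a circuit that reads this string and outputs:

- a bit $e^j$, equal to 1 exactly when $\beta(\nu_j)$ is finite;
- the binary digits of $\beta(\nu_j)+\Delta$, when it is finite;
- if $j<n$, the unit vector $u^j\in\{0,1\}^n$ that indicates $\pi(\nu_j)$.

Let $\beta^j$ be the affine function of the output digits that represents $\beta(\nu_j)$. Put $\varepsilon_k=\varepsilon(n-k)/n$.

For $k=0,\dots,n$, we define a polytope $P_k$. Its variables are $x$, $t$, $y_1,\dots,y_k$ and the gates of circuits $0,\dots,k$. All except $t$ lie in $[0,1]$. We impose the gate constraints and, for all $i$,

$$\begin{aligned}
&|x_i-y_{j+1}|\le1-u^j_i&&(0\le j<k),\\
&e^j=1,\qquad t\ge\beta^j-\varepsilon_k&&(0\le j\le k),\\
&t=\beta^k-\varepsilon_k.
\end{aligned}\tag{6}$$

If $k<n$, we also impose, for all $i$,

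$$|x_i-\tfrac12|\le1-u_i^k,\qquad x_i\le\sum_{j=0}^ku_i^j.\tag{7}$$

Let $\nu\in\mathcal T(\pi)$ have depth $h$, and consider a point of $P_k$ with $x\in F_\nu$. We claim that $y_1,\dots,y_{\min\{h,k\}}$ are the decisions on the path to $\nu$. Indeed, suppose this holds for $y_1,\dots,y_j$, where $j<\min\{h,k\}$. Then circuit $j$ has binary inputs, so $u^j$ is correct. By (6), $y_{j+1}=x_{\pi(\nu_j)}$, and $\nu$ fixes this variable to the next decision.

The claim has three consequences.

(i) If $k<h$, there is no such point. By (7) it would have $x_{\pi(\nu_k)}=1/2$, whereas $\nu$ fixes this variable.

(ii) If $k\ge h$, circuit $h$ is evaluated correctly. Hence $\beta(\nu)$ is finite and $t\ge\beta(\nu)-\varepsilon_k$.

(iii) If $k=h$ and $\beta(\nu)$ is finite, there is exactly one such point. It has $t=\beta(\nu)-\varepsilon_h$ and, when $h<n$, it has $x=p_\nu$. It satisfies (6) because $\beta$ does not decrease along the path.

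We now combine the polytopes by the disjunctive construction of Balas [6]. Write $P_k=\{v:G_kv\le g_k\}$, and let $(x^k,t^k)$ denote the $(x,t)$-part of a vector $v^k$. The reformulation is

$$\begin{aligned}
\min\quad&\textstyle\sum_kt^k\\
\text{s.t.}\quad&G_kv^k\le\lambda_kg_k,\quad\lambda_k\ge0\qquad(k=0,\dots,n)\\
&\textstyle\sum_k\lambda_k=1,\quad x=\sum_kx^k,\quad x\in\{0,1\}^n.
\end{aligned}$$

It can be written down in polynomial time. If $\lambda_k=0$, the variable bounds and the last equation in (6) force $v^k=0$. Otherwise $v^k/\lambda_k\in P_k$. Since $F_\nu$ is a face of the cube, $x\in F_\nu$ implies that $x^k/\lambda_k\in F_\nu$ whenever $\lambda_k>0$. Therefore (i)–(iii) give

$$\mathrm{rel}(\nu)=\beta(\nu)-\varepsilon_h.$$

Every binary vector is a leaf, and at a leaf this value is $\mathrm{opt}(\nu)$. So the program is a reformulation, and (a) holds.

Finally, if $\varepsilon>0$, then $\varepsilon_k<\varepsilon_h$ for all $k>h$. An optimal solution must then have $\lambda_h=1$, which proves (b). □

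### 3.3 Some consequences

With $\varepsilon=0$, the theorem gives the full SDP bound at every node of the tree. With $\varepsilon>0$, the solver need not know the rule.

Call a branch-and-bound algorithm *pure* if, at each node, it solves the continuous relaxation and then either discards the node or branches on some $x_i$ that is fractional in the solution found. It adds no cuts and fixes no other variables.

**Corollary 1** *Apply any pure branch-and-bound algorithm to the reformulation of Theorem 1, with $0<\varepsilon<1$. However it selects variables, nodes and optimal solutions, every node $\nu$ that it creates satisfies $\lceil\mathrm{rel}(\nu)\rceil\ge\mathrm{sdp}(\nu)$.*

**Proof.** By (b), the only candidate for branching at $\nu\in\mathcal T(\pi)$ is $x_{\pi(\nu)}$. The algorithm therefore stays in $\mathcal T(\pi)$, and (a) applies. □

Rounding up is legitimate because all costs are integers. So, given the same incumbent, the solver can discard every node that the SDP bound would discard.

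**Remark:** Galli and Letchford [13] ask about polynomials of higher degree. Proposition 1 uses only that the relaxation lies in $[-1,1]^d$ for a polynomial $d$, has an exact polynomial-time separation routine, and represents feasible solutions by 0-1 vectors. Hence Theorem 1 also holds for 0-1 polynomial programs of fixed degree, with (2) replaced by any fixed level of Lasserre's hierarchy [19] at which the relaxation is defined.

## 4 Using Fewer Variables

Theorem 1 spends a variable on each elementary step of an SDP algorithm. We now show that convex quadratic constraints allow a large saving, if approximation and a small probability of error are acceptable. Subsections 4.1 and 4.2 supply the ingredients, and Subsection 4.3 gives the construction.

### 4.1 Threshold gates

A *threshold gate* has a binary input vector $v$, of any length, and an affine function $\ell(v)=a\cdot v+a_0$ that takes odd integer values. It outputs 1 if $\ell(v)>0$, and 0 otherwise. One continuous variable is enough to represent it.

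**Proposition 2** *For $M\ge\|a\|^2/4$, the inequalities*

$$\begin{aligned}
(1-w)(\ell(v)-w)+M\textstyle\sum_i(v_i^2-v_i)&\le0,\\
w(w-1-\ell(v))+M\textstyle\sum_i(v_i^2-v_i)&\le0
\end{aligned}\tag{8}$$

*are convex in $(v,w)$. For binary $v$, their only solution $w\in[0,1]$ is the output of the gate.*

**Proof.** Both have quadratic part $w^2-(a\cdot v)w+M\|v\|^2$, which is psd. Let $v$ be binary. If $\ell(v)\ge1$, the first inequality fails for $w<1$, and both hold at $w=1$. If $\ell(v)\le-1$, the second fails for $w>0$, and both hold at $w=0$. □

AND and NOT are threshold gates, so arithmetic on $b$-bit integers costs $b^{O(1)}$ gates.

More importantly, consider a fixed integer combination of *any* number of bits, with value in $(-2^b,2^b)$. It can be computed with $b+1$ gates. One adds $2^b$ and extracts the digits from the top down, each gate subtracting the digits already found. Thus multiplication by a fixed integer matrix of order $N$ costs $O(Nb)$ gates when the results have $b$ bits, even if the matrix is dense.

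### 4.2 Estimating the SDP bound

We need an SDP algorithm that uses few matrix-vector products. We adapt the method of Arora and Kale [3], treating the diagonal as in Brandão *et al.* [10] and using Hutchinson's random sign vectors [18]. We give the proof because we need one-sided error and short numbers.

Note first that, if $C$ is symmetric with spectral norm at most 1, then

$$|C\bullet UU^T-C\bullet U'U'^T|\le(\|U\|_F+\|U'\|_F)\,\|U-U'\|_F.\tag{9}$$

**Proposition 3** *Let $C_0,\dots,C_m$ be symmetric matrices of order $d\le N$ and spectral norm at most 1, where $N\ge2$. Let $p$ be a probability vector, let $\eta=1/L$ for a positive integer $L$, and put*
$$\theta^*=\min\{\max_jC_j\bullet\rho:\ \rho\succeq0,\ \mathrm{diag}(\rho)=p\}.$$
*There is a randomised procedure whose output is always at least $\theta^*-\eta$, and is at most $\theta^*+7\eta$ with probability at least $1/2$.*

*For some $\Pi=((m+1)L\log 2N)^{O(1)}$, the procedure is a fixed sequence of at most $\Pi$ multiplications of a vector by some $C_j$, and $N\Pi$ scalar operations (arithmetic, comparison and selection). If the data have a common denominator of size $(NL)^{O(1)}$, it can be carried out exactly with $\Pi$-bit integers.*

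**Proof.** For a density matrix $\rho$, let
$$\Psi(\rho)=\max_jC_j\bullet\rho+L\|\mathrm{diag}(\rho)-p\|_1.$$
Write $\rho=UU^T$ and $e=\|\mathrm{diag}(\rho)-p\|_1$. Rescale row $i$ of $U$ to length $\sqrt{p_i}$, choosing any direction for a zero row. The resulting matrix $U'$ satisfies
$$\|U-U'\|_F^2=\sum_i(\sqrt{\rho_{ii}}-\sqrt{p_i})^2\le e.$$
By (9) and $2\sqrt e\le\eta+Le$, every density matrix has $\Psi(\rho)\ge\theta^*-\eta$.

Next, $\Psi(\rho)$ is the maximum of $H\bullet\rho$ over the matrices
$$H=C_j+L\big(\mathrm{Diag}(z)-(z\cdot p)I\big),\qquad 0\le j\le m,\quad z\in\{-1,1\}^d.$$
These have norm at most $3L$.

We perform $T=\lceil L^4\ln N\rceil$ rounds. In round $t$ we form a density matrix $\tilde\rho_t$, described below, and choose $H_t$ with $H_t\bullet\tilde\rho_t=\Psi(\tilde\rho_t)$. The output is $\min_t\Psi(\tilde\rho_t)$, which is always at least $\theta^*-\eta$.

Define $\rho_t$ as in (5), with $M_t=H_t/(3L)$ and $\gamma=\eta^2$. Suppose that

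$$H_t\bullet(\tilde\rho_t-\rho_t)\le\eta\qquad(t=1,\dots,T).\tag{10}$$

Then (5) bounds the output by $\lambda_{\min}(\frac1T\sum_tH_t)+7\eta$. This is at most $\theta^*+7\eta$, because a matrix $\rho$ attaining $\theta^*$ has $H_t\bullet\rho\le\theta^*$ for all $t$.

It remains to achieve (10). Let $\zeta$ be a small constant multiple of $\eta^2$. The matrix $-\frac\gamma2\sum_{s<t}M_s$ has norm at most $T$. Let $E$ be a Taylor polynomial of its exponential, of degree $O(T+\log(1/\zeta))$, with relative error at most $\zeta$ in every eigenvalue. Then $E$ is non-singular, and $\rho'=E^2/\mathrm{tr}(E^2)$ is within $O(\zeta)$ of $\rho_t$ in trace norm.

Draw a fresh $d\times g$ matrix $G$ of independent random signs, and put
$$S=\frac{EGG^TE}{g\,\mathrm{tr}(E^2)},\qquad\tilde\rho_t=\frac S{\mathrm{tr}(S)}=\frac{(EG)(EG)^T}{\|EG\|_F^2}.$$
For a random sign vector $z$ and a symmetric $A$, the quantity $z^TAz$ has mean $\mathrm{tr}(A)$ and variance at most $2\|A\|_F^2$. Apply this to $EC_jE$ and to $Ee_ie_i^TE$, whose Frobenius norms are at most $\mathrm{tr}(E^2)$ and $(E^2)_{ii}$. Conditionally on the earlier rounds, we get
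$$\mathbb E\Big[\sum_j|C_j\bullet(S-\rho')|+\|\mathrm{diag}(S-\rho')\|_1\Big]\le(m+2)\sqrt{2/g}.$$

Take $g=\lceil8(m+2)^2T^2/\zeta^2\rceil$. By Markov's inequality, with probability at least $1/2$ the bracket is at most $\zeta$ in all rounds. In that case $\tilde\rho_t-S$ has trace norm $|1-\mathrm{tr}(S)|\le\zeta$. Hence $|H\bullet(\tilde\rho_t-\rho_t)|=O(L\zeta)$ for all the matrices $H$, and (10) follows.

The procedure never forms $E$ or $\tilde\rho_t$. It stores $\sum_{s<t}H_s$ as $m+1$ counters and a diagonal. It computes $EG$ by Horner's rule, and then the products $C_jEG$ and the squared row lengths of $EG$. These determine $H_t$, and give $\Psi(\tilde\rho_t)$ as a ratio of integers. This yields the operation counts. After clearing denominators, the bit lengths are polynomial in the Taylor degree and $\log(NLg)$. □

### 4.3 Reformulation

Let $\pi_0$ be the rule that fixes $x_1,x_2,\dots$ in this order. Let $\|f\|$ denote the maximum of $|f|$ on $\{0,1\}^n$, and assume that $\|f_j\|>0$ for all $j$. Let $\mathrm{sdp}_\varepsilon(\nu)$ be the value of (2) when the constraints $\bar f_j\le0$ are relaxed to $\bar f_j\le\varepsilon\|f_j\|$.

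**Theorem 2** *Let an instance (1) and rationals $\varepsilon,\delta\in(0,1/2)$ be given. In time polynomial in the input length and $1/\varepsilon$, a randomised algorithm constructs a convex mixed 0-1 QCQP instance with binary variables $x$ and at most*
$$n\,\big((m+1)\log(2n)/\varepsilon\big)^{O(1)}\log(1/\delta)$$
*additional variables and constraints, such that:*

*(a) The feasible binary vectors are those of (1), and each has cost at least $f_0(x)$. Any given feasible $x$ has cost exactly $f_0(x)$ with probability at least $1-\delta$.*

*(b) With certainty, every node $\nu$ of $\mathcal T(\pi_0)$ satisfies*
$$\mathrm{rel}(\nu)\ge\min\{\mathrm{sdp}_\varepsilon(\nu),\,2\|f_0\|\}-\varepsilon\|f_0\|.$$

*(c) With certainty, every pure branch-and-bound algorithm stays in $\mathcal T(\pi_0)$.*

**Proof.** *Scaling.* Put $N=n+1$, $\xi_0=1$ and $\xi_i=2x_i-1$. On binary points, write $f_j=\xi^TA_j\xi$, where $A_j$ is symmetric and its diagonal is zero except for entry $(0,0)$. That entry is the mean of $f_j$. In these coordinates $\bar f_j=A_j\bullet Z$, where $Z$ ranges over
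$$\mathcal E_\nu=\{Z\succeq0:\ Z_{ii}=1\text{ for all }i,\ Z_{0i}=\xi_i\text{ for fixed }i\}.$$

We use the Grothendieck factorisation (see [22]). By SDP duality, the least trace of a diagonal $W$ with $-W\preceq A_j\preceq W$ equals
$$\max\{A_j\bullet(Z-Z'):\ Z,Z'\succeq0,\ \mathrm{diag}(Z+Z')=\mathbf 1\}.$$
If $a_i$ and $a_i'$ are Gram vectors of $Z$ and $Z'$, then $(Z-Z')_{ik}$ is the inner product of the unit vectors $(a_i,a_i')$ and $(a_k,-a_k')$. So Grothendieck's inequality applies.

For sign vectors $\xi,\xi'$, the off-diagonal part of $\xi^TA_j\xi'$ is the difference of the values of a multilinear form at $(\xi+\xi')/2$ and $(\xi-\xi')/2$. It is therefore at most $\max f_j-\min f_j$, and so $\xi^TA_j\xi'\le3\|f_j\|$. The least trace is thus at most $5.4\|f_j\|$. Solving this strictly feasible SDP to constant relative accuracy gives a rational feasible $W_j$ of trace at most $6\|f_j\|$.

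Divide each $f_j$ by $\mathrm{tr}(W_j)$; the objective is scaled back at the end. Now
$$\mathrm{tr}(W_j)=1,\qquad 1/6\le\|f_j\|\le1,\qquad|A_j\bullet Z|\le1\ \text{ on }\mathcal E_\nu.$$

*Penalising the constraints.* Put $\Lambda=18/\varepsilon$, $A'_0=A_0$ and $A_j'=A_0+\Lambda A_j$ for $j\ge1$. Define
$$\theta(\nu)=\min_{Z\in\mathcal E_\nu}\max_jA_j'\bullet Z.$$
If a minimiser has $A_j\bullet Z>\varepsilon\|f_j\|$ for some $j\ge1$, then $\theta(\nu)>-1+\Lambda\varepsilon/6=2$. Hence

$$\min\{\mathrm{sdp}_\varepsilon(\nu),2\|f_0\|\}\le\theta(\nu)\le\mathrm{sdp}(\nu).\tag{11}$$

Let $W=\sum_jW_j$ and $\Gamma=\Lambda(m+1)$. Put
$$\sigma_i=\big\lfloor\sqrt{NW_{ii}/(m+1)}\big\rfloor+1,\qquad D=\mathrm{Diag}(\sigma).$$
Then $\sum_i\sigma_i^2\le4N$ and $\pm A_j'\preceq\Lambda W\preceq(\Gamma/N)D^2$. So $A_j'=(\Gamma/N)DB_jD$, where $B_j$ has spectral norm at most 1. Choose an integer $L=1/\eta$ that is a sufficiently large constant multiple of $\lceil\Gamma/\varepsilon\rceil$.

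*Checkpoints.* We compute bounds at only a few depths, called checkpoints. Depth 0 is a checkpoint. The checkpoint after $k$ is the least $k'$ with $\sum_{k<i\le k'}\sigma_i^2>\eta^2N$, if there is one. There are at most $1+4L^2$ checkpoints.

Let $\nu$ have depth $h$, and let $\nu'$ be its ancestor at the last checkpoint $k\le h$. Take a minimiser $Z$ at $\nu'$ and write $DZD/N=UU^T$, so that $\|U\|_F\le2$. For $k<i\le h$, replace row $i$ of $U$ by $\xi_i\sigma_i/\sigma_0$ times row 0. This gives a point of $\mathcal E_\nu$ and moves $U$ by at most $2\eta$ in Frobenius norm. By (9),

$$\theta(\nu)\le\theta(\nu')+8\Gamma\eta.\tag{12}$$

*The circuits.* Let $\nu$ be a node at a checkpoint $k$, and put $\kappa=\lceil(\sum_{i=0}^k\sigma_i^2)^{1/2}\rceil$. Let $V$ be the matrix whose first column has entries $\sigma_i\xi_i/\kappa$ for $i\le k$ and zero elsewhere, and whose other columns are $e_{k+1},\dots,e_n$. Its spectral norm is at most 1.

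The matrices $DZD$ with $Z\in\mathcal E_\nu$ are exactly the matrices $VZ'V^T$ with
$$Z'\succeq0,\qquad\mathrm{diag}(Z')=(\kappa^2,\sigma_{k+1}^2,\dots,\sigma_n^2).$$
This diagonal has sum $\tau\le16N$. Let $p$ be the diagonal divided by $\tau$, and let $C_j=V^TB_jV$. In the notation of Proposition 3, $\theta(\nu)=(\Gamma\tau/N)\theta^*$.

To obtain short numbers, multiply each $B_j$ by $1-\eta$ and round its entries to multiples of $\eta/N$. The norms remain at most 1, and $\theta^*$ changes by at most $2\eta$.

Draw the random signs once, and build them into a threshold circuit with inputs $x_1,\dots,x_k$. The circuit takes the least output of $\lceil\log_2((1+4L^2)/\delta)\rceil$ independent runs of the procedure. It subtracts $9\eta$, multiplies by $\tau/N$, and rounds down to a multiple of $\eta$. Let $\beta_k$ be $\Gamma$ times the result. For each input $\nu$,

$$\beta_k\ge\theta(\nu)-O(\Gamma\eta)\ \text{ always},\qquad\Pr[\beta_k>\theta(\nu)]\le\frac\delta{1+4L^2}.\tag{13}$$

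The matrices $B_j$ do not depend on the input, and $V$ has $N$ non-zero entries. By Subsection 4.1, the circuits have $N\,\Pi^{O(1)}\log(1/\delta)$ gates in total. We encode each $\beta_k$ as a common lower bound $\beta_{\min}$ plus a non-negative combination of output bits.

*The program.* Take one variable in $[0,1]$ for each gate, together with $t$ and $\lambda_0,\dots,\lambda_n$. Treat $x_1,\dots,x_k$ as inputs of every gate of circuit $k$, with zero weights where necessary. The program is

$$\begin{aligned}
\min\quad&t-\Gamma\eta\textstyle\sum_k\lambda_k(n-k)/n\\
\text{s.t.}\quad&f_0(x)+M\textstyle\sum_i(x_i^2-x_i)\le t\\
&f_j(x)+M\textstyle\sum_i(x_i^2-x_i)\le0&&(j=1,\dots,m)\\
&\text{(8) for each gate},\qquad t\ge\beta_k\text{ for each checkpoint }k\\
&\lambda_{i-1}/2\le x_i\le\lambda_{i-1}/2+\textstyle\sum_{k\ge i}\lambda_k&&(i=1,\dots,n)\\
&\textstyle\sum_k\lambda_k=1,\quad\lambda\ge0,\quad x\in\{0,1\}^n.
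\end{aligned}$$

Choose $M$ so large that all constraints are convex. We also require that each quadratic constraint holds whenever $x$ and the gates lie in $[0,1]$, $t\ge\beta_{\min}$, and some variable in its $M$-term equals $1/2$. That term is then at most $-M/4$, so an $M$ of polynomial encoding length suffices.

At a node $\nu$ of depth $h$, the linear constraints force $\lambda_0=\dots=\lambda_{h-1}=0$. By Proposition 2, the circuits with $k\le h$ are evaluated correctly. The objective is therefore at least

$$\max_{k\le h}\beta_k-\Gamma\eta(n-h)/n,\tag{14}$$

where $k$ ranges over checkpoints. By (12) and (13), this is at least $\theta(\nu)-O(\Gamma\eta)$. The choice of $L$ makes the error at most $\varepsilon/6\le\varepsilon\|f_0\|$, so (11) gives (b).

If $h<n$, the value (14) is attained. Take $x=p_\nu$, $\lambda_h=1$ and $t=\max_{k\le h}\beta_k$, and set all gates of the later circuits to zero. Conversely, attaining (14) requires $\lambda_h=1$, which forces $x=p_\nu$. This proves (c).

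Finally, a binary $x$ forces $\lambda_n=1$ and determines every gate. It extends to a feasible solution exactly when it is feasible in (1), and its cost is then $\max\{f_0(x),\max_k\beta_k\}$. Each ancestor $\nu$ of a feasible $x$ has $\theta(\nu)\le f_0(x)$. So (a) follows from (13) and a union bound over the checkpoints. □

Applying (a) to one optimal solution shows that, with probability at least $1-\delta$, the optimal value is unchanged and every optimal $x$ of the new program solves (1).

When $m=0$, part (b) reads $\mathrm{rel}(\nu)\ge\mathrm{sdp}(\nu)-\varepsilon\|f_0\|$. If the constant term of $f_0$ is dropped first, the error is at most $\varepsilon(\max f_0-\min f_0)$. Thus, for fixed $\varepsilon$ and $\delta$, a dense 0-1 quadratic program keeps its SDP bounds to this accuracy throughout the search, with asymptotically fewer variables than MIQCR may use for the root.

## 5 Limits of Simpler Reformulations

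This section explains why we have gone beyond the earlier schemes. We begin with reformulations in the original variables, the setting of the main theorem of [13].

**Example:** Consider $\min\{16x_1x_2:x\in\{0,1\}^2\}$. Without additional variables, the relaxation contains the unit square, and the objective must be
$$16x_1x_2+\phi_1(x_1^2-x_1)+\phi_2(x_2^2-x_2),\qquad\phi_1,\phi_2\ge0,\quad\phi_1\phi_2\ge64.$$
Linearising $(x_1+x_2-\frac12)^2\ge0$ shows that the root SDP bound is at least $-2$. For the loss at the root to be less than 1, the points $(\frac12,0)$ and $(0,\frac12)$ require $\phi_1,\phi_2<12$.

After one variable is fixed to zero, say $x_1$, the SDP bound is 0 and the continuous bound is $-\phi_2/4$. A loss of less than 1 now requires $\phi_2<4$, whence $\phi_1\phi_2<48$. So Theorem 1(a) cannot be achieved in the original variables, for any rule. □

Product variables do not remove the difficulty. In the next proposition, the solver is given an optimal solution in advance and rounds its bounds up.

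**Proposition 4** *There are instances with $n$ variables on which a reformulation from Theorem 1 needs at most three nodes, whereas every reformulation of the form (3)–(4) needs $2^{\Omega(n)}$ nodes, for any $S\succeq0$ and any way of branching on $x$.*

**Proof.** Take a variable $x_0$ and $r$ triples $(a_i,b_i,c_i)$. Minimise
$$\sum_{i=1}^r\big[2(a_ib_i+b_ic_i+a_ic_i)+x_0(1-a_i-b_i-c_i)\big],$$
subject only to the redundant constraints that products of two variables are non-negative. When $x_0=0$, these constraints give an SDP bound of 0. When $x_0=1$, each summand has the same linearisation as $(a_i+b_i+c_i-1)^2$, so the bound is again 0. The optimum is 0, and it suffices to branch on $x_0$.

Now consider (4). For a single triple, set its three off-diagonal products to zero, and consider two patterns. Here $J$ is the all-ones matrix of order 3.

- With $x_0=1$ and $a=b=c=1/2$, the linearised cost is $-1/2$, and the block of $X-xx^T$ is $C^1=I/2-J/4$.
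- With $x_0=0$ and $a=b=c=1/4$, the linearised cost is 0, and the block is $C^0=I/4-J/16$.

We have $C^1+4C^0=(3I-J)/2\succeq0$. If $S_i$ is the block of $S$ for triple $i$, it follows that
$$(-\tfrac12-S_i\bullet C^1)+4(-S_i\bullet C^0)\le-\tfrac12.$$
So one of the two patterns contributes at most $-1/10$ to (4). Some value $x_0=\alpha$ has this property for at least $r/2$ triples, which we call good.

Consider a node of depth at most $h$ that allows $x_0=\alpha$. Give each triple containing a fixed variable a compatible binary value, at cost at most 6. Give each remaining good triple its fractional pattern, and give the others the value $(1,0,0)$, at cost 0. Set all remaining off-diagonal entries of $X$ to the true products. This point satisfies (3), and its objective value is at most
$$6h-(r/2-h)/10.$$
For $h=\lfloor(r-20)/122\rfloor$ this is at most $-1$, so the node must be branched on. Both children allow $x_0=\alpha$, except when the branching variable is $x_0$, which happens at most once on each path. Hence the tree has at least $2^h$ nodes. □

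On these instances, the form (4) includes the original QCR method. Our last result applies to the one-variable scheme of [13, 14], and also to linear reformulations such as that of Theorem 1. The counting step is the Cauchy–Schwarz argument of Babai *et al.* [5].

**Proposition 5** *For every $n$ divisible by 6, there is an instance with only quadratic equations, whose root SDP satisfies the Slater condition, with the following property. Suppose a reformulation has $q$ additional variables, which enter linearly, and $K$ inequalities (an equation counting as two). If $\mathrm{rel}(\nu)>\mathrm{sdp}(\nu)-1$ at every node of $\mathcal T(\pi_0)$ where the SDP is feasible, then*
$$(K+1)^q\ge(8/7)^{n/48}.$$
*In particular, $q=\Omega(n/\log n)$ if $K$ is polynomial in $n$.*

**Proof.** Let $r=n/6$. We use $\pm1$ variables $s_{il}$ and $z_{il}$, for $i\le r$ and $l\le3$, with the $s$ variables first in the order. The instance is
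$$\min\Big\{\sum_i2^iz_{i1}z_{i3}:\ z_{i1}z_{i2}=s_{i1}s_{i2},\ z_{i2}z_{i3}=s_{i3}\ \ (i=1,\dots,r)\Big\}.$$
In these coordinates, the identity matrix is feasible for the root SDP.

At a node that fixes exactly $s$, the Gram vectors of $z_{i1},z_{i2},z_{i3}$ agree up to prescribed signs. So both the SDP bound and the optimum equal
$$P(s)=\sum_i2^is_{i1}s_{i2}s_{i3}.$$

Let $\varphi(s)$ be the value of the relaxation when we also set $z=0$. The feasible vectors $z$ come in opposite pairs, so convexity gives $\varphi(s)\le P(s)$. The hypothesis gives $\varphi(s)>P(s)-1$.

Now $\varphi(s)$ is the value of a linear program in the $q$ additional variables. Its dual feasible region is defined by $q$ equations in $K$ non-negative variables, and does not depend on $s$. It has at most $(K+1)^q$ vertices, and the dual objective at each vertex is a quadratic polynomial in $s$. Hence there is a quadratic polynomial $p$ with $|P-p|<1$ on a set $\mathcal S\subseteq\{-1,1\}^{3r}$ of density $\alpha\ge(K+1)^{-q}$.

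For each $l=1,2,3$, choose two independent uniform values for the vector $(s_{1l},\dots,s_{rl})$, and let $(d_{1l},\dots,d_{rl})$ be their difference. These choices give eight points. By three applications of the Cauchy–Schwarz inequality, all eight lie in $\mathcal S$ with probability at least $\alpha^8$.

The alternating sum of $p$ over the eight points is zero, while that of $P$ is $\sum_i2^id_{i1}d_{i2}d_{i3}$. The latter is a multiple of 16, so it must vanish if all eight points lie in $\mathcal S$. Each product $d_{i1}d_{i2}d_{i3}$ is 0 or $\pm8$. Considering the least $i$ with a non-zero product shows that the sum vanishes only if every product does. This has probability $(7/8)^r$. Thus $\alpha^8\le(7/8)^r$, as required. □

## 6 Conclusion

For 0-1 QCQP with integer data, a reformulation computed once, in polynomial time, can supply the SDP bound at every node of a pure branch-and-bound search. It requires neither the Slater condition nor a restriction to equations. It does require additional variables. For fixed accuracy and a fixed number of constraints, a near-linear number of them is enough if a small probability of error is accepted.

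Several questions remain. We do not know how many additional variables the exact guarantee needs. Proposition 5 is far below the number used in Theorem 1, and it does not apply to the programs of Theorem 2. Our guarantees also say nothing about nodes outside the tree, which a solver may reach once it adds cuts. Finally, it would be useful to know whether a simpler construction can keep part of the benefit at a practical size.

## References

[1] N. Alon & A. Naor (2006) Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 787–803.

[2] S. Arora & B. Barak (2009) *Computational Complexity: A Modern Approach.* Cambridge University Press.

[3] S. Arora & S. Kale (2016) A combinatorial, primal-dual approach to semidefinite programs. *J. ACM*, 63, article 12.

[4] D. Avis, D. Bremner, H.R. Tiwary & O. Watanabe (2019) Polynomial size linear programs for problems in P. *Discr. Appl. Math.*, 265, 22–39.

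[5] L. Babai, N. Nisan & M. Szegedy (1992) Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 45, 204–232.

[6] E. Balas (1998) Disjunctive programming: properties of the convex hull of feasible points. *Discr. Appl. Math.*, 89, 3–44.

[7] A. Billionnet, S. Elloumi & A. Lambert (2012) Extending the QCR method to general mixed-integer programs. *Math. Program.*, 131, 381–401.

[8] A. Billionnet, S. Elloumi & A. Lambert (2016) Exact quadratic convex reformulations of mixed-integer quadratically constrained problems. *Math. Program.*, 158, 235–266.

[9] A. Billionnet, S. Elloumi & M.-C. Plateau (2009) Improving the performance of standard solvers for quadratic 0-1 programs by a tight convex reformulation: the QCR method. *Discr. Appl. Math.*, 157, 1185–1197.

[10] F.G.S.L. Brandão, R. Kueng & D. Stilck França (2022) Faster quantum and classical SDP approximations for quadratic binary optimization. *Quantum*, 6, 625.

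[11] R.D. Carr, L.K. Fleischer, V.J. Leung & C.A. Phillips (2000) Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 106–115.

[12] H. Dong (2016) Relaxing nonconvex quadratic functions by multiple adaptive diagonal perturbations. *SIAM J. Optim.*, 26, 1962–1985.

[13] L. Galli & A.N. Letchford (2011) Reformulating mixed-integer quadratically constrained quadratic programs. Manuscript, January 2011.

[14] L. Galli & A.N. Letchford (2014) A compact variant of the QCR method for quadratically constrained quadratic 0-1 programs. *Optim. Lett.*, 8, 1213–1224.

[15] M. Grötschel, L. Lovász & A. Schrijver (1988) *Geometric Algorithms and Combinatorial Optimization.* Berlin: Springer.

[16] P.L. Hammer & A.A. Rubin (1970) Some remarks on quadratic programming with 0-1 variables. *RAIRO*, 3, 67–79.

[17] H. Hu & M. Xu (2026) Exact convex reformulations of binary quadratic programs from facially reduced semidefinite relaxations. arXiv:2610.11154.

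[18] M.F. Hutchinson (1989) A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 18, 1059–1076.

[19] J.B. Lasserre (2002) An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM J. Optim.*, 12, 756–769.

[20] C.J. Nohra, A.U. Raghunathan & N.V. Sahinidis (2021) SDP-quality bounds via convex quadratic relaxations for global optimization of mixed-integer quadratic programs. arXiv:2106.13721.

[21] S. Poljak, F. Rendl & H. Wolkowicz (1995) A recipe for semidefinite relaxation for (0,1)-quadratic programming. *J. Global Optim.*, 7, 51–73.

[22] J.A. Tropp (2009) Column subset selection, matrix factorization, and eigenvalue optimization. *Proc. SODA*, 978–986.

[23] L.G. Valiant (1982) Reducibility by algebraic projections. *Enseign. Math.*, 28, 253–268.

[24] X. Zheng, Y. Pan & X. Cui (2018) Quadratic convex reformulation for nonconvex binary quadratically constrained quadratic programming via surrogate constraint. *J. Global Optim.*, 70, 719–735.
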